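# Worst-Case Parallel Query Processing with Two Types of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which databases are hardest for a heterogeneous cluster that evaluates a full Conjunctive Query. We use the linear cost model of Frisk and Koutris, allow arbitrary skew, and assume that approximate frequencies of heavy hitters are known. The domain size, the cardinality bounds, the machine weights and the numbers of machines are given powers of a parameter $N$. We study the exponent of $N$ in the optimal worst-case load.

For one round and identical machines, we show that random subsets of Cartesian products are always hardest, so the exponent is computable. With two types of machines, other inputs can be polynomially harder, and the cluster can be polynomially faster than either of its parts. Our main result is that it is then undecidable, given the query and the parameters, whether the exponent equals a given integer. This holds for every fixed number of rounds, even if the number of machines is at most a small fixed power of the domain size. The reduction relies on the domain bound, and uses relations of unbounded arity and different cardinalities.

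## 1 Introduction

In the massively parallel computation (MPC) model [6], the cost of a join is its *load*, the largest amount of data that any machine receives. Consider one round, $p$ identical machines and relations of size $m$. Up to polylogarithmic factors, the optimal load is $m/p^{1/\tau^*}$ on data without skew [6] and $m/p^{1/\psi^*}$ in the worst case [15]. Here $\tau^*$ is the fractional edge packing number, and $\psi^*$ is the largest value of $\tau^*$ obtainable by fixing some variables to constants.

Frisk and Koutris [11] extended the model to machines with different weights $\mathbf w=(w_1,\dots,w_p)$. For matching and dense databases with equal cardinalities, they showed that $p^{1/\tau^*}$ becomes the norm $\|\mathbf w\|_{\tau^*}$. On these inputs, a cluster with two types of machines is no better than its better part, up to a logarithmic factor.

In this work, we ask what the *worst* input for a heterogeneous cluster is. One would expect the answer to be the same as for identical machines: restrict the domains of some variables and choose the relations at random. However, large and small machines can exploit different properties of the data, and a hard input must defeat both. We show that this requirement can prescribe the sizes of all projections of a set of tuples. Whether such a set exists, in the asymptotic sense, is undecidable.

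**Our Contributions.** We fix a domain size and an upper bound on each cardinality, and assume that frequency estimates are known. All results concern the *load exponent*, defined in Section 3.

- We give a one-round algorithm for arbitrary inputs (Section 4) and a one-round lower bound from random *product inputs* (Section 5). Both apply to any constant number of machine types.

- For identical machines the bounds match, so the one-round exponent is a computable rational number (Section 6). This extends [15] to bounded domains and to any polynomial number of machines. The bounds also match for several types if the domain and all machine capacities are large enough.

- For two types, it is undecidable whether the exponent equals a given integer (Section 7). The query and the domain size $n$ are part of the problem instance. The result holds for any fixed number of rounds, and with $p\le n^\gamma$ for any fixed $\gamma>0$.

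- The same construction gives two-type clusters whose one-round load is polynomially smaller than that of either part. It also gives clusters on which the product lower bound is off by a polynomial factor.

**Technical Ideas.** Our algorithm splits the space of possible outputs into a few regular parts. Each part has an entropy function, which limits the HyperCube shares that can be used on it. For one machine size, a fixed-point argument replaces this function by a product input that is at least as hard. That input depends on the machine size, so the argument does not extend to two sizes.

For the reduction, we start from a set function $h$. We build a query on which the large machines gain whenever some projection has less entropy than $h$ prescribes. The small machines gain whenever some projection has more. An input is therefore hard for both types only if it realizes $h$.

## 2 Related Work

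**MPC Algorithms.** HyperCube is due to Afrati and Ullman [2]. Beame, Koutris and Suciu [5, 6] analyzed it with and without heavy-hitter statistics, and Section 5 adapts their lower bound method. The worst-case theorem of [15] does not restrict the domain, and assumes that the load exceeds $p^\alpha$, where $\alpha$ is the maximum arity.

For several rounds and identical machines, the $\kappa$-Join algorithm of Frisk, Fan and Koutris [10] partitions the data by degrees and raises shares until variables become heavy. Our constraint on shares, and the greedy procedure in Section 7.2, are entropy versions of that idea.

**Heterogeneous Clusters.** The closest work is [11]. We take from it the cost model and the view of an algorithm as a cover of the output space by hyperrectangles. It does not study worst-case skew. Heterogeneous networks are studied in [13], and the benefit of one large machine for graph problems in [8].

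**Entropy.** Under cardinality bounds alone, product instances asymptotically maximize the size of a join [4]. With functional dependencies or degree constraints, entropy functions and non-Shannon inequalities become relevant [1, 12]. Our databases have no such constraints, and their role is played by the second machine type. Undecidability ultimately comes from a theorem of Yashfe [17]. Kupavskii and Terekhov [16] have applied that theorem to an exponent in extremal set theory.

## 3 Background

**Conjunctive Queries.** Let $q$ be a full Conjunctive Query without self-joins, with atoms $S_1,\dots,S_l$ and a set $V$ of $k$ variables. We also write $S_j$ for the set of variables of the atom. For $B\subseteq V$, the projections of a tuple $a$ and of a set of tuples $C$ are $a_B$ and $C_B$. A *$B$-fiber* of $C$ is a nonempty set consisting of all tuples in $C$ with a given value on $B$.

For a vector $e$, let $e(B)=\sum_{v\in B}e_v$. We write $\xi^+=\max\{\xi,0\}$.

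**Computation Model.** A *setting* consists of a query $q$, positive integers $\nu,\mu_1,\dots,\mu_l$, and nonnegative integers $\pi_t,\omega_t$ for each of finitely many machine *types* $t$. For an integer $N\ge2$, it describes the following problem:

- The domain is $[n]$, where $n=N^\nu$.
- Relation $S_j$ has at most $N^{\mu_j}$ tuples.
- There are $N^{\pi_t}$ machines of weight $N^{\omega_t}$ for each $t$, and $p$ machines in total.

Asymptotic notation refers to a fixed setting and $N\to\infty$, and $\tilde O$ hides powers of $\log N$.

Each relation is stored at its own input server, and the machines start with no data. In one round, each server sends a message to each machine, and each machine then outputs tuples. Random bits are shared, and local computation is free. The cost of a machine is the number of bits it receives divided by its weight, and the *load* is the maximum cost. Thus load $N^\lambda$ gives type $t$ a *capacity* of $N^{\lambda+\omega_t}$ bits.

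**Statistics.** As in [5, 15], algorithms know the heavy hitters. For $B\subseteq S_j$, let $\mathrm{fr}_j(a_B)$ be the number of tuples of $S_j$ that extend $a_B$. All parties are given numbers $f_j(a_B)$. These estimates are *valid* if each is within a factor $2$ of $\max\{\mathrm{fr}_j(a_B),\log^2N\}$. Our algorithm uses only the estimates that exceed the smallest capacity, whereas the lower bounds allow all of them to be used.

On every database with valid estimates, an algorithm must respect its load, output only answers, and output all answers with probability $1-o(1)$. The *load exponent* $\lambda^*$ is the infimum of all $\lambda\ge0$ for which a one-round algorithm with load $O(N^\lambda)$ exists.

We define $\lambda^{\mathsf{omni}}$ in the same way for *omniscient* algorithms, in which one server holds all relations. This server can send each machine everything it would receive in a run with several rounds. The exponent for any fixed number of rounds therefore lies between $\lambda^{\mathsf{omni}}$ and $\lambda^*$.

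**Polymatroids.** A *polymatroid* is a monotone submodular set function $H$ with $H(\emptyset)=0$. A set function is *almost entropic* if it is a limit of joint entropy functions of finite random variables. Such functions are polymatroids, and they form a closed convex cone [18].

**Theorem 1 (Yashfe [17]).** *No algorithm decides, given $s$ and $h:2^{[s]}\to\mathbb Z_{\ge0}$, whether $h$ is almost entropic.*

A polymatroid on $V$ is *$\nu$-bounded* if $H(\{v\})\le\nu$ for all $v$. Define

$$P(H)=\{e\in\mathbb R_{\ge0}^V: e(B)\le H(B)\text{ for all }B\subseteq V\}.$$

A set $B$ is *tight* for $e$ if $e(B)=H(B)$.

**Lemma 2.** *Let $H$ be a $\nu$-bounded polymatroid and $e\in P(H)$. The union $X_e$ of all tight sets is tight, and for every $Y\subseteq V$,*

$$H(X_e\cup Y)-e(X_e\cup Y)\le\sum_{v\in Y\setminus X_e}(\nu-e_v).$$

*Proof.* The function $H-e$ is nonnegative and submodular, so its zeros are closed under union. Adding a variable $v$ to a set increases $H-e$ by at most $\nu-e_v$. ∎

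## 4 The Upper Bound

We describe a hyperrectangle by share exponents $e$. It contains a fraction $N^{-e_v}$ of the values of each variable $v$.

**Definition 3.** A vector $e\in P(H)$ is *$(H,\beta)$-feasible* if every atom $S_j$ satisfies at least one of the following:

- **(a)** $\mu_j-e(S_j)\le\beta$;
- **(b)** $H(B)-e(B)\le\beta$ for some $B\supseteq S_j$.

Condition (a) says that the shares cut the relation down to size $N^\beta$. Condition (b) says that only about $N^\beta$ of its possible tuples are relevant to the hyperrectangle.

**Theorem 4.** *Let $\lambda\ge0$. Suppose that for every $\nu$-bounded almost entropic $H$ on $V$, there are a type $t$ and an $(H,\lambda+\omega_t)$-feasible vector $e$ with $e(V)\le\pi_t$. Then $q$ can be evaluated in one round with load $\tilde O(N^\lambda)$.*

We first partition $[n]^k$ into parts that are well described by their entropy. We then cover each part with random hyperrectangles, using the machine type that suits it.

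### 4.1 Partitioning the Space

A set is *$\kappa$-regular* if, for each $B$, the sizes of its $B$-fibers differ by at most a factor $\kappa$. The next lemma is a weak form of a result of Alon et al. [3].

**Lemma 5.** *Every $C\subseteq[n]^k$ can be partitioned into $\tilde O(1)$ sets that are $\tilde O(1)$-regular.*

*Proof.* Group the points by the integers $i_B$, for $B\subseteq V$, such that their $B$-fiber has size in $[2^{i_B},2^{i_B+1})$. There are at most $\Gamma=(1+k\log n)^{2^k}$ groups. The largest group $C'$ has at least $|C|/\Gamma$ points, and $|C'_B|\le|C|/2^{i_B}$ for every $B$.

As long as $C'$ has a $B$-fiber of size less than $2^{i_B}/(2^{k+1}\Gamma)$ for some $B$, delete that fiber. This deletes at most $|C|/(2\Gamma)$ points in total. What remains is $2^{k+2}\Gamma$-regular and has at least $|C|/(2\Gamma)$ points. Remove it from $C$ and repeat. After $O(\Gamma\log n)$ repetitions, nothing is left. ∎

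Let $C$ be $\kappa$-regular, and let $H$ be the entropy function, in base $N$, of a uniformly random point of $C$. Then $H$ is $\nu$-bounded and almost entropic, and $|C_B|\ge N^{H(B)}$.

The number $N^{-H(B)}$ is a weighted geometric mean of the probabilities of the values in $C_B$. Each of these probabilities is therefore within a factor $\kappa$ of it. Hence, for $B'\subseteq B$,

$$\text{every $B'$-fiber of $C_B$ has size at most }\kappa^2N^{H(B)-H(B')}.\tag{1}$$

### 4.2 Random Hyperrectangles

A *random hyperrectangle with shares $e$* is a product $\Lambda=\prod_v\Lambda_v$, where each value belongs to $\Lambda_v$ independently with probability $N^{-e_v}$. We need a variant of the hashing lemma of [5].

**Lemma 6.** *Let $Q\subseteq[n]^B$. Suppose that for every $B'\subseteq B$, all $B'$-fibers of $Q$ have size at most $\Phi N^{e(B\setminus B')}$. Then for every integer $r\ge1$,*

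$$\Pr\big[|Q\cap\Lambda_B|>2r^k\Phi\big]\le2^{-r}.$$

*Proof.* Condition on at most $r-1$ given points lying in $\Lambda_B$. This forces at most $r-1$ values into each $\Lambda_v$. Consider the points of $Q$ whose coordinates are forced values exactly on $B'$. There are at most $(r-1)^{|B'|}\Phi N^{e(B\setminus B')}$ of them, and each lies in $\Lambda_B$ with conditional probability $N^{-e(B\setminus B')}$.

Summing over $B'$, the conditional expectation of $|Q\cap\Lambda_B|$ is at most $r^k\Phi$. Expanding the $r$-th power one factor at a time gives $E[|Q\cap\Lambda_B|^r]\le(r^k\Phi)^r$. Markov's inequality finishes the proof. ∎

### 4.3 Putting Everything Together

*Proof of Theorem 4.* Let $\beta_t=\lambda+\omega_t$, $\theta=2N^{\min_t\beta_t}\log^2N$ and $r=\lceil\log^2N\rceil$.

Give each $a\in[n]^k$ one label for every $j$ and $B\subseteq S_j$. The label is "light" if $f_j(a_B)\le\theta$, and $\lfloor\log f_j(a_B)\rfloor$ otherwise. Split $[n]^k$ according to the labels, and apply Lemma 5 to each class. This gives $\tilde O(1)$ regular parts, which all parties can compute.

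Fix a part $C$ with entropy function $H$. If its label for $(j,B)$ is light, the values in $C_B$ have frequency at most $2\theta$. Otherwise their frequencies are within a factor $8$ of each other and sum to at most $N^{\mu_j}$. Thus

$$\mathrm{fr}_j(a_B)\le\max\{2\theta,\,8N^{\mu_j-H(B)}\}\quad\text{for all }a\in C.\tag{2}$$

Take $t$ and $e$ from the hypothesis. Each machine of type $t$ draws $r$ independent random hyperrectangles with shares $e$. For each such $\Lambda$, it receives the tuples of $S_j$ that lie in $(C\cap\Lambda)_{S_j}$, for all $j$, and outputs their join.

A point of $C$ misses all $rN^{\pi_t}$ hyperrectangles with probability at most $\exp(-r)$, because $e(V)\le\pi_t$. By a union bound over $[n]^k$, all answers are output with probability $1-o(1)$.

It remains to bound the number of tuples of $S_j$ sent for one $\Lambda$.

- If (a) holds, let $Q$ be the set of tuples of $S_j$ in $C_{S_j}$. Since $e(B')\le H(B')$, we have $\mu_j-H(B')\le\beta_t+e(S_j\setminus B')$. By (2), Lemma 6 applies with $\Phi=\tilde O(N^{\beta_t})$.
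- If (b) holds for $B$, let $Q=C_B$. Every tuple sent is a projection of a point of $Q\cap\Lambda_B$. We have $H(B)-H(B')\le\beta_t+e(B\setminus B')$. By (1), Lemma 6 applies with $\Phi=\kappa^2N^{\beta_t}$.

A union bound shows that, with probability $1-o(1)$, every machine of type $t$ receives $\tilde O(N^{\beta_t})$ bits over all parts. The servers omit any tuples beyond this limit. ∎

## 5 The Product Lower Bound

A *product input* with profile $d\in[0,\nu]^V$ gives each variable $v$ about $N^{d_v}$ values. Each relation is a random subset of the product of its domains, with about $N^{\mu_j^d}$ tuples, where $\mu_j^d=\min\{\mu_j,d(S_j)\}$. For $\beta\ge0$, define

$$F(d,\beta)=\min\{e(V):0\le e\le d,\ \ \mu_j^d-e(S_j)\le\beta\text{ for all }j\}.\tag{3}$$

This program is feasible, since we may take $e=d$. Let

$$\lambda^{\mathsf{prod}}=\inf\{\lambda\ge0:\ \forall d\in[0,\nu]^V\ \exists t\ \ F(d,\lambda+\omega_t)\le\pi_t\}.$$

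The condition is a first-order formula of linear real arithmetic with integer coefficients. By quantifier elimination, $\lambda^{\mathsf{prod}}$ is rational and computable from the setting.

**Theorem 7.** *In every setting, $\lambda^*\ge\lambda^{\mathsf{prod}}$.*

We will use the dual of (3). Writing $u(v)=\sum_{j:v\in S_j}u_j$, it reads

$$F(d,\beta)=\max_{u\ge0}\ \sum_ju_j(\mu_j^d-\beta)-\sum_vd_v\,(u(v)-1)^+.\tag{4}$$

Some maximizer has all $u_j\le1$. Indeed, lowering a value $u_j>1$ to $1$ changes the objective by $(u_j-1)(d(S_j)-\mu_j^d+\beta)\ge0$.

*Proof of Theorem 7.* Consider an algorithm with load $O(N^\lambda)$, and fix $d$. Let $n_v=\lfloor N^{d_v}\rfloor$. Put each tuple of $\prod_{v\in S_j}[n_v]$ into $S_j$ independently with probability $\rho_j=\frac12N^{\mu_j^d-d(S_j)}$. Use the fixed estimates

$$f_j(a_B)=\max\{E[\mathrm{fr}_j(a_B)],\log^2N\}.\tag{5}$$

Call $S_j$ *good* if it has at most $N^{\mu_j}$ tuples and its estimates are valid. By the Chernoff bounds in Appendix A, all relations are good with probability $1-2^{-\Omega(\log^2N)}$.

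Fix the random bits and a machine of type $t$. It receives at most $b=O(N^\beta)$ bits, where $\beta=\lambda+\omega_t$. If $S_j$ is good, let $K_j$ be the intersection of all good relations on which server $j$ sends this machine the same message as on $S_j$. Otherwise let $K_j=\emptyset$. The sets $K_1,\dots,K_l$ are independent.

If all relations are good and the machine outputs $a$, then $a_{S_j}\in K_j$ for every $j$. Otherwise we could replace one relation and make the machine output a non-answer.

There are at most $2^{b+1}$ messages, and a fixed set of $i$ tuples is contained in $S_j$ with probability at most $2^{-i}$. Hence $\Pr[|K_j|\ge i]\le2^{b+1-i}$, and $E[|K_j|]=O(N^\beta)$. Define $\varphi_j(a_{S_j})=\Pr[a_{S_j}\in K_j]/\rho_j$. Then

$$0\le\varphi_j\le1,\qquad\sum\varphi_j=O\big(N^{\beta-\mu_j^d+d(S_j)}\big).$$

Let $u\le1$ maximize (4). We apply Friedgut's inequality (Appendix A), giving weight $u_j$ to $\varphi_j$ and weight $(1-u(v))^+$ to the indicator of $[n_v]$. Factors of weight zero are bounded by $1$, and for the others $\varphi_j^{1/u_j}\le\varphi_j$. This gives

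$$\frac{\sum_a\prod_j\varphi_j(a_{S_j})}{\prod_vn_v}\le\prod_{j:u_j>0}\Big(\sum\varphi_j\Big)^{u_j}\prod_vn_v^{(1-u(v))^+-1}=O\big(N^{-F(d,\beta)}\big).$$

The last step uses $\sum_ju_jd(S_j)=\sum_vd_vu(v)$ and $\xi+(1-\xi)^+-1=(\xi-1)^+$.

The expected number of answers is $\prod_j\rho_j\prod_vn_v$. So on good inputs the machine outputs, in expectation, an $O(N^{-F(d,\beta)})$ fraction of this number. The number is at least $N^{-O(1)}$, so inputs that are not good contribute only an $o(1)$ fraction of it. Averaging over the random bits and summing over all machines gives

$$\sum_tN^{\pi_t-F(d,\lambda+\omega_t)}=\Omega(1).$$

Therefore $F(d,\lambda+\omega_t)\le\pi_t$ for some $t$. ∎

**Example 8.** Consider the join $R(x,y),U(x,z)$ with $\nu\ge4$, $\mu_R=\nu-1$ and $\mu_U=\nu+1$. Let $d_y=d_z=\nu$ and $d_x=\xi\in[0,2]$. Then

$$F(d,\nu-1)=2-(1-\xi)^+,\qquad F(d,\nu-3)=5-(\xi-1)^+.$$

Take $N^2$ machines of capacity $N^{\nu-1}$ and $N^5$ machines of capacity $N^{\nu-3}$. The large machines have slack when $\xi<1$, and the small ones when $\xi>1$. Among these profiles, only $\xi=1$ is tight for both. Section 7 produces this effect on all projections of a tuple of variables at once.

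## 6 Identical Machines

**Theorem 9.** *In every setting with one machine type, $\lambda^*=\lambda^{\mathsf{prod}}$. In particular, $\lambda^*$ is rational and computable.*

The proof finds, for each entropy function, a profile that is at least as hard.

**Lemma 10.** *For every $\nu$-bounded polymatroid $H$ and every $\beta\ge0$, there are $d\in[0,\nu]^V$ and an $(H,\beta)$-feasible $e$ with $e(V)=F(d,\beta)$.*

*Proof.* Let $\mathrm{Opt}(d)$ be the set of optimal solutions of (3). It is nonempty and convex. Its graph is closed, because the value of this linear program is continuous in its right-hand side. Define the slack of a variable as

$$\zeta_v(e)=\min_{B\ni v}\,(H(B)-e(B)).$$

Map each $(d,e)\in[0,\nu]^V\times[0,\nu]^V$ to the set $\{d'\}\times\mathrm{Opt}(d)$, where $d'_v$ is the point of $[0,\nu]$ nearest to $d_v+\zeta_v(e)$. By Kakutani's theorem (Appendix A), there is a fixed point $(d,e)$. It satisfies $e\in\mathrm{Opt}(d)$ and

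$$\zeta_v(e)<0\Rightarrow d_v=0,\qquad\zeta_v(e)>0\Rightarrow d_v=\nu.$$

Suppose that $e(B)>H(B)$ for some $B$. Then all variables of $B$ have negative slack, so $e(B)\le d(B)=0$, a contradiction. Thus $e\in P(H)$. Every variable outside $X_e$ has positive slack, and so has $d_v=\nu$.

Finally, consider an atom that violates (a). Since $e$ is feasible for (3), we have $d(S_j)-e(S_j)\le\beta$. By Lemma 2,

$$H(X_e\cup S_j)-e(X_e\cup S_j)\le\sum_{v\in S_j\setminus X_e}(d_v-e_v)\le\beta,$$

so the atom satisfies (b). ∎

*Proof of Theorem 9.* If $\lambda>\lambda^{\mathsf{prod}}$, then $F(d,\lambda+\omega_1)\le\pi_1$ for all $d$. Lemma 10 and Theorem 4 give $\lambda^*\le\lambda$. Theorem 7 gives the other direction. ∎

For several types, the bounds still match under the assumptions of [15]. The proof is the heavy-light argument of that paper.

**Proposition 11.** *Let $\alpha$ be the maximum arity and $\pi=\max_t\pi_t$. If $\nu\ge\max_j\mu_j$ and $\lambda^{\mathsf{prod}}+\min_t\omega_t\ge\alpha\pi$, then $\lambda^*=\lambda^{\mathsf{prod}}$.*

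*Proof.* Let $\lambda>\lambda^{\mathsf{prod}}$. Given $H$, let $X=\{v:H(\{v\})<\pi\}$, and let $d$ be $0$ on $X$ and $\nu$ elsewhere. For some type $t$, program (3) with $\beta=\lambda+\omega_t$ has a solution $e$ with $e(V)\le\pi_t$.

This vector vanishes on $X$, and $H(B)\ge\pi$ whenever $B\not\subseteq X$. Hence $e\in P(H)$. Atoms inside $X$ have $H(S_j)\le\alpha\pi$ and satisfy (b). All other atoms have $\mu_j^d=\mu_j$ and satisfy (a). Now apply Theorems 4 and 7. ∎

## 7 Two Types of Machines

**Theorem 12.** *Fix $\gamma>0$. Given a setting with two machine types and $p\le n^\gamma$, and an integer $\lambda_0$, it is undecidable whether $\lambda^*=\lambda_0$. The same holds for the load exponent of any fixed number of rounds, and for $\lambda^{\mathsf{omni}}$.*

Let $h:2^{[s]}\to\mathbb Z_{\ge0}$, where $s\ge2$ and $h(\emptyset)=0$. Throughout this section, $A$ ranges over the nonempty subsets of $[s]$. Define

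$$T=2^s-1,\qquad\sigma=\sum_Ah(A),\qquad D=\sigma+T.$$

Choose any integer $\nu\ge4TD$, and let $M=T(s+1)\nu$.

The query has variables $\mathbf x=(x_1,\dots,x_s)$ and the following disjoint *blocks* of further variables:

- a block $\mathbf z_A$ of $s+1$ variables for each $A$;
- a block $\mathbf g$ of $(T-1)(s+1)$ variables;
- a block $\mathbf y$ of $T(s+1)$ variables.

Write $\mathbf x_A=(x_i)_{i\in A}$, and let $\mathbf z$ be the union of the blocks $\mathbf z_A$. Each of $\mathbf y$, $\mathbf z$ and $(\mathbf g,\mathbf z_A)$ has $N^M$ possible values. The query and its cardinality exponents are

$$q_h\ \text{:-}\ R(\mathbf x,\mathbf y),\ W(\mathbf z),\ \bigwedge_AU_A(\mathbf x_A,\mathbf g,\mathbf z_A),$$

$$\mu_R=M-D,\qquad\mu_W=M,\qquad\mu_{U_A}=M+h(A).$$

Let $\lambda_0=M-TD$. The cluster is as follows.

| Type | $\pi_t$ | $\omega_t$ | $\beta_t=\lambda_0+\omega_t$ |
|---|---|---|---|
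| 1 (large) | $2D-1$ | $(T-1)D$ | $M-D$ |
| 2 (small) | $(3T-2)D$ | $0$ | $M-TD$ |

The numbers of machines are chosen so that

$$\pi_1=\Big(2-\frac1T\Big)D+\frac\sigma T,\qquad\pi_2=\Big(3-\frac1T\Big)TD-D.\tag{6}$$

The atom $W$ couples the atoms $U_A$. It forces a total share on $\mathbf z$ that can be moved between the blocks, so a saving in a single $U_A$ helps all of them.

**Theorem 13.** *Let $\eta$ be the $\ell_\infty$ distance from $h$ to the set of almost entropic functions. In the setting above,*

$$\lambda^*\le\lambda_0-\frac{\min\{\eta,1\}}{3T-1}.$$

*If $h$ is almost entropic, then $\lambda^{\mathsf{omni}}=\lambda^*=\lambda_0$.*

### 7.1 Lower Bound

Assume that $h$ is almost entropic. Fix $0<\delta<1$ and let $\varepsilon=\delta/3$. We show that no omniscient algorithm has load $O(N^{\lambda_0-\delta})$. The first step is the construction of Chan and Yeung [7].

**Lemma 14.** *For all large $N$, there is a set $C\subseteq[n]^s$ such that, for every $A$, all $A$-fibers of $C$ have the same size and $N^{h(A)-\varepsilon}\le|C_A|\le N^{h(A)+\varepsilon}$.*

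*Proof.* Choose a finite distribution on $s$-tuples, with rational probabilities, whose entropy function $h'$ in bits is within $\varepsilon/2$ of $h$. Let $r$ be the largest multiple of the common denominator that is at most $\log_2N$. Let $C$ consist of all $s\times r$ arrays in which each possible column occurs in exact proportion to its probability. Row $i$ is the value of $x_i$.

Column permutations act transitively on $C$, so all $A$-fibers have the same size. The size of $C_A$ is a multinomial coefficient, equal to $2^{rh'(A)-O(\log r)}=N^{h'(A)+o(1)}$. Each row takes at most $n$ values, so we may rename them as elements of $[n]$. ∎

We identify the values of a block with integers. Let

$$Y=\lfloor N^{M-D}/|C|\rfloor,\qquad G=\lfloor N^{M-M/T-\varepsilon}\rfloor,\qquad Z=N^{M/T}.$$

Define a database $J$ by

$$R^J=C\times[Y],\qquad W^J=[Z]^T,\qquad U_A^J=C_A\times[G]\times[Z].$$

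It satisfies all cardinality bounds. Moreover,

$$|R^J|=\Theta(N^{M-D}),\qquad|q_h(J)|=|R^J|\,GZ^T=\Theta\big(|R^J|\,N^{(2-1/T)M-\varepsilon}\big).\tag{7}$$

**Lemma 15.** *Any $b$ tuples of $J$ produce at most*

$$\min\big\{b^{3-1/T},\ \ b^{2-1/T}\,|R^J|\,N^{\varepsilon-\sigma/T}\big\}$$

*answers.*

*Proof.* Let $c_A(x_A,g)$ count the chosen tuples of $U_A$ that extend $(x_A,g)$, and let $c_A(x_A)=\sum_gc_A(x_A,g)$. For fixed $x$ and $g$, the number of compatible values of $\mathbf z$ is at most

$$\min\Big\{b,\prod_Ac_A(x_A,g)\Big\}\le b^{1-1/T}\prod_Ac_A(x_A,g)^{1/T}.$$

We sum over $g$ using Hölder's inequality. The number of answers is then at most

$$b^{1-1/T}\sum_{\text{chosen }(x,y)}\ \prod_Ac_A(x_A)^{1/T}.$$

The sum has at most $b$ terms, each at most $b$. This gives the first bound.

For the second bound, extend the sum to all of $R^J$. Since the $A$-fibers of $C$ have equal size, $\sum_{(x,y)\in R^J}c_A(x_A)\le b\,|R^J|/|C_A|$. By Hölder's inequality, the extended sum is at most $b\,|R^J|\prod_A|C_A|^{-1/T}\le b\,|R^J|N^{\varepsilon-\sigma/T}$. ∎

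Take $b=O(N^{\beta_t-\delta})$ in Lemma 15, using the second bound for $t=1$ and the first for $t=2$. By (6) and (7), the fractions of $q_h(J)$ produced are, respectively,

$$O\big(N^{-\pi_1-(2-1/T)\delta+2\varepsilon}\big)\qquad\text{and}\qquad O\big(N^{-\pi_2-(3-1/T)\delta+\varepsilon}\big).\tag{8}$$

In both cases this is $o(N^{-\pi_t})$.

We pass from tuples to bits by subsampling, as in [15]. Let $I$ keep each tuple of $J$ independently with probability $1/2$. Use the fixed estimates (5), which are valid with probability $1-o(1)$.

Suppose an omniscient algorithm sends at most $b_t=\Theta(N^{\beta_t-\delta})$ bits to each machine of type $t$, and fix its random bits. A message determines the output of a machine, and hence the set $K$ of input tuples that this output uses. If the message is sent on an input $I$ with valid estimates, then $K\subseteq I$.

The probability that some message has $|K|>2b_t$ and $K\subseteq I$ is at most $2^{b_t+1}2^{-2b_t}$. So with probability $1-o(1)$, the output of every machine uses at most $2b_t$ tuples. By (8), the machines then output $o(|q_h(J)|)$ answers in total.

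On the other hand, $E[|q_h(I)|]=2^{-l}|q_h(J)|$ and $q_h(I)\subseteq q_h(J)$. Therefore $|q_h(I)|\ge2^{-l-1}|q_h(J)|$ with probability at least $2^{-l-1}$. The algorithm thus misses an answer with probability $\Omega(1)$, a contradiction. Since $\delta$ was arbitrary, $\lambda^{\mathsf{omni}}\ge\lambda_0$.

### 7.2 Upper Bound

Now let $h$ be arbitrary. The next lemma shows that any deviation from $h$ helps one of the two types.

**Lemma 16.** *Let $0\le\varepsilon\le1$ and $\delta=\varepsilon/(3T-1)$. Let $H$ be a $\nu$-bounded polymatroid on the variables of $q_h$ with $|H(\mathbf x_{A_0})-h(A_0)|\ge\varepsilon$ for some $A_0$. Then for some $t\in\{1,2\}$, there is an $(H,\beta_t-\delta)$-feasible $e$ with $e(V)\le\pi_t$.*

*Proof.* We start from $e=0$. To *fill* a set of variables to a target, we raise its coordinates one after another, staying inside $P(H)$. We stop when their sum reaches the target or none of them can be raised. Tight sets remain tight in later steps. So a set that misses its target is contained in $X_e$ for the final vector $e$.

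In both cases below, $e(V)\le\pi_t\le\pi_2$. Suppose a block misses its target. Its $H$-value is then at most $H(X_e)=e(X_e)\le\pi_2$. An atom $S_j$ that contains this block has at most $T(s+1)-1$ other variables. Hence

$$H(S_j)\le M-\nu+\pi_2\le\beta_2-1,$$

and the atom satisfies (b). When checking an atom, we may therefore assume that all of its blocks reach their targets.

Let $\varepsilon_A=\varepsilon$ if $A=A_0$, and $\varepsilon_A=0$ otherwise. Note that $\sum_A(3\delta-\varepsilon_A)=\delta$.

**Case 1: $H(\mathbf x_{A_0})\le h(A_0)-\varepsilon$.** We use the large machines. Leave $e(\mathbf x)=0$, and fill the blocks to the targets

$$\mathbf y:\ \delta,\qquad\mathbf g:\ D-1-2\delta,\qquad\mathbf z_A:\ h(A)+1+3\delta-\varepsilon_A.$$

The targets on $\mathbf z$ sum to $D+\delta$, and all targets sum to $2D-1=\pi_1$. The atoms $R$ and $W$ satisfy (a) with equality. For $U_A$, we have

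$$e(U_A)=D+h(A)+\delta-\varepsilon_A.$$

This gives (a) when $A\ne A_0$. For $A_0$, we have $H(U_{A_0})\le M+h(A_0)-\varepsilon$. Hence $H(U_{A_0})-e(U_{A_0})\le\beta_1-\delta$, which is (b).

**Case 2: $H(\mathbf x_{A_0})\ge h(A_0)+\varepsilon$.** We use the small machines. First fill each single variable $x_i$ to the target $D$, beginning with the indices in $A_0$. We claim that

$$e(\mathbf x_{A_0})\ge h(A_0)+\varepsilon.\tag{9}$$

If a variable of $\mathbf x_{A_0}$ reaches $D\ge h(A_0)+1$, this is clear. Otherwise, consider the moment just after $A_0$ has been processed. Then $\mathbf x_{A_0}$ lies in a tight set $X$, and all other coordinates are still zero. So $e(\mathbf x_{A_0})=e(X)=H(X)\ge H(\mathbf x_{A_0})$, which proves (9).

We have $e(\mathbf x)\le sD\le(T-1)D$. Now fill the blocks to the targets

$$\mathbf y:\ (T-1)D+\delta-e(\mathbf x),\qquad\mathbf g:\ (T-1)D-2\delta,\qquad\mathbf z_A:\ D+3\delta-\varepsilon_A.$$

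The targets on $\mathbf z$ sum to $TD+\delta$. Together with $e(\mathbf x)$, all block targets sum to $(3T-2)D=\pi_2$. Again $R$ and $W$ satisfy (a) with equality. For $U_A$, we have

$$e(\mathbf g)+e(\mathbf z_A)=TD+\delta-\varepsilon_A.$$

Thus $U_A$ satisfies (a) whenever $e(\mathbf x_A)\ge h(A)+\varepsilon_A$. This holds for $A_0$ by (9). It also holds for any other $A$ in which some variable reaches $D$.

In the remaining case, $A\ne A_0$ and $\mathbf x_A\subseteq X_e$. Then $B=X_e\cup\mathbf g\cup\mathbf z_A$ contains the atom. Since $e_v\le\nu$ for all $v$, Lemma 2 gives

$$H(B)-e(B)\le M-e(\mathbf g)-e(\mathbf z_A)=\beta_2-\delta,$$

which is (b). ∎

### 7.3 Putting Everything Together

*Proof of Theorem 13.* Let $\varepsilon=\min\{\eta,1\}$. If $H$ is almost entropic, so is its restriction to $\mathbf x$. This restriction therefore differs from $h$ by at least $\varepsilon$ on some $A_0$. By Lemma 16, Theorem 4 applies with $\lambda=\lambda_0-\varepsilon/(3T-1)$.

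If $h$ is almost entropic, Section 7.1 now gives $\lambda_0\le\lambda^{\mathsf{omni}}\le\lambda^*\le\lambda_0$. ∎

*Proof of Theorem 12.* We reduce from Theorem 1. Instances with $s<2$ or $h(\emptyset)\ne0$ are trivial. For any other $h$, build the setting above with $\nu=4TD\lceil1/\gamma\rceil$. Then $p\le N^{3TD}\le n^\gamma$.

If $h$ is almost entropic, then $\lambda^{\mathsf{omni}}=\lambda^*=\lambda_0$. Otherwise $\eta>0$, since the almost entropic functions form a closed set, and so $\lambda^{\mathsf{omni}}\le\lambda^*<\lambda_0$. The exponent for any fixed number of rounds lies between these two. ∎

The algorithm in this reduction needs only $O(p)$ heavy hitters, as in [5]. Indeed, the largest cardinality divided by the smallest capacity is at most $N^{(T+1)D}\le p$.

We finish with the two separations from the introduction. Call $h$ *additive* if $h(A)=\sum_{i\in A}h(\{i\})$ for all $A$.

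**Corollary 17.** *Consider the setting built from $h$.*

1. *If $h$ is not almost entropic, then $\lambda^*<\lambda_0$, while each machine type on its own has one-round load exponent at least $\lambda_0$.*
2. *If $h$ is almost entropic but not additive, then $\lambda^{\mathsf{prod}}<\lambda^*$.*

*Proof.* For the first claim, let $0<\delta<1$. In (4), give weight $1/T$ to each $U_A$ and weight $1-1/T$ to $W$.

For the large machines, take $u_R=0$ and $d=\nu$ everywhere. By (6),

$$F(d,\beta_1-\delta)\ge\pi_1+(2-1/T)\delta.$$

For the small machines, take $u_R=1$, with $d=0$ on $\mathbf x$ and $d=\nu$ elsewhere. Then

$$F(d,\beta_2-\delta)\ge\pi_2+(3-1/T)\delta.$$

The claim follows from Theorem 7, applied to each type separately, and Theorem 13.

For the second claim, choose $0<\varepsilon\le1$ no larger than the distance from $h$ to the additive functions. For any profile $d$, apply Lemma 16 to $H(B)=d(B)$. The resulting vector satisfies $e\le d$, and (b) implies $d(S_j)-e(S_j)\le\beta_t-\delta$. So $e$ is feasible for (3), and $F(d,\beta_t-\delta)\le\pi_t$. Hence $\lambda^{\mathsf{prod}}\le\lambda_0-\delta<\lambda^*$. ∎

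The first claim applies, for example, to an integer polymatroid on four elements that violates the Zhang–Yeung inequality [19]. The mixed cluster then beats both of its parts, although no Shannon inequality rules out $h$. The second claim already applies to $s=2$ and $h(A)=1$ for all $A$.

## 8 Conclusion

For identical machines, product inputs determine the worst-case one-round load exponent, even when the domain is bounded. A second machine type can force the hardest inputs to realize any given integer-valued almost entropic function. Determining the exponent exactly then becomes undecidable.

Our reduction uses queries of growing arity and a domain that is smaller than the relations. We leave open the case of bounded arity, and the case of large domains when the capacity condition of Proposition 11 fails. We also do not know whether $\lambda^*$ can be approximated to any given precision.

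## Appendix A: Standard Tools

**Friedgut's Inequality [9].** Let sets $B_i\subseteq V$ have weights $u_i>0$ with $\sum_{i:v\in B_i}u_i\ge1$ for every variable $v$. For nonnegative functions $\varphi_i$ on $[n]^{B_i}$,

$$\sum_{a\in[n]^k}\prod_i\varphi_i(a_{B_i})\le\prod_i\Big(\sum\varphi_i^{1/u_i}\Big)^{u_i}.$$

**Chernoff Bounds.** Let $X$ be a sum of independent indicator variables. If $E[X]\le f$, then $\Pr[X\ge2f]\le\exp(-f/3)$. If $E[X]=f$, then $\Pr[X\le f/2]\le\exp(-f/8)$. There are polynomially many partial tuples, so the estimates (5) are all valid with probability $1-2^{-\Omega(\log^2N)}$.

**Kakutani's Theorem [14].** Let $\Psi$ map each point of a nonempty compact convex set in Euclidean space to a nonempty convex subset of that set. If the graph of $\Psi$ is closed, then $a\in\Psi(a)$ for some point $a$.
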